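# The Memory per Context of Deterministic Finite State Universal Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive compressors keep a small state machine for each of many contexts. We ask whether one machine serving all the contexts could use much less memory. The predictor is deterministic, the loss is self-information, and both the symbols and the contexts are arbitrary individual sequences. For $N$ contexts, $m$ symbols and long-run redundancy $R\le1$ nat relative to the best constant predictor in each context, we show that the least memory is
$$N(m-1)\left[\left(1+\tfrac1{2m}\right)\log_2\tfrac1R\pm O(1)\right]\text{ bits},$$
where the constant is absolute. Separate machines attain this bound, so joint design saves at most a constant number of bits per parameter. A free clock reduces our lower bound by at most $\log_2(2N/\sqrt R)$ bits in total. For binary data whose contexts come in runs of length at least $\Lambda\le1/R$, we show that the memory per context is $\log_2\min\{R^{-5/4},\Lambda^{-1}R^{-3/2}\}\pm O(1)$ bits, apart from $2\log_2\Lambda$ shared bits.

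## I. Introduction

A finite state machine (FSM) that assigns probabilities to the next symbol becomes a universal compressor when it drives an arithmetic coder. Ingber and Feder [3] asked how small the worst-case redundancy of such a machine can be, and designed machines with a few hundred states. Such small machines matter because they are replicated. The Q-coder [11] and CABAC [8] receive each symbol together with a context, and store one machine state per context. The resource to be minimized is therefore the memory per context.

This raises a question that comes before the design of any single machine: is replication the right architecture? A joint machine can share a clock, a pseudorandom generator or a cache among the contexts, and can encode their statistics together. It needs no internal structure at all.

We prove a direct-sum theorem. When the contexts may arrive in any order, no deterministic joint machine saves more than a constant number of bits per parameter over replication. The constant does not depend on the number of contexts, the alphabet size or the redundancy $R\le1$. For binary data the memory is $\frac54\log_2(1/R)\pm O(1)$ bits per context. The machine to replicate is a *reduced counter*, which supplies a general form of the "sewing" sought in [3]. Already for one binary context it improves the known redundancy $O(K^{-2/3})$ with $K$ states to the optimal order $K^{-4/5}$.

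Freedom in the order of the contexts is essential. If they arrive in a fixed cyclic order, sharing reduces the coefficient $5/4$ to $1+1/N$ or less. For binary data we also determine how long the runs of a context must be before a cache becomes useful.

## II. Definitions and previous work

### A. Basic definitions

Logarithms are natural unless marked otherwise. The contexts are $1,\dots,N$ and the symbols are $1,\dots,m$, with $m\ge2$. Put $d=m-1$. We write $|k|$ for the sum of the entries of a nonnegative vector, and $\|y\|$ for the distance from $y$ to the nearest integer.

An *input* $w$ is a sequence of pairs $(c_i,x_i)$, and its length is $|w|$. An FSM predictor has $K$ states and an initial state $s_0$. In state $s$ it sees a context $c$, assigns probabilities $p(\cdot|s,c)$, sees a symbol $x$, and moves to $\gamma(s,c,x)$. Its memory is $\log_2K$ bits. The functions $p$ and $\gamma$ are unrestricted.

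A *reference* $\theta=(\theta_1,\dots,\theta_N)$ consists of one distribution for each context. If $w$ is read from state $s$, and $s_i$ is the state before its $i$th pair, the *excess* codelength is
$$\Delta_\theta(s,w)=\sum_i\ln\frac{\theta_{c_i}(x_i)}{p(x_i|s_i,c_i)}.$$
Define
$$R_n=\frac1n\max_{|w|=n}\max_\theta\Delta_\theta(s_0,w).$$
The *redundancy* is $\limsup_nR_n$. Let $K^*(N,m,R)$ be the least number of states with which redundancy at most $R$ is possible. We may assume that all states are reachable and all assigned probabilities are positive. A *circle* is a closed walk in the machine.

### B. Known results - predictors that count

With unlimited memory, a Krichevsky–Trofimov [6] or Laplace estimator in each context has zero redundancy. Practical coders keep the counts bounded by rescaling them from time to time; see Mattern [9] for an analysis and earlier references. The reduced counter belongs to this family. It differs in subtracting small integer vectors, chosen by rational approximation, as soon as this is safe.

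### C. Known results - finite-state predictors

For one binary context, Rajwan and Feder [12] related the redundancy to the circles of the machine. Meron and Feder [10] proved the bounds $\Omega(K^{-4/5})$ and $O(K^{-2/3})$. They also showed that randomized machines achieve expected redundancy $O(\log K/K)$. Their deterministic lower bound uses threshold sequences, which we adopt. Roughly, there are $1/R$ distinguishable thresholds. Each forces a circle whose empirical probability is within $\sqrt R$ of the threshold, and such a circle typically has length at least of order $R^{-1/4}$.

Ingber and Feder [3] bounded the redundancy from below by the gaps between the empirical probabilities of minimal circles. They proposed filling these gaps with fractions of small denominator, and asked how to sew the resulting regions together. They pursued the single-context problem further in [4]. We know of no published proof that closes the gap between the two exponents. For real-valued data and square loss, Dar and Feder [2] obtained the order $K^{-2/3}$.

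Counting the states of one circle does not give a direct sum, since a single circle of length $O(N/\sqrt R)$ can approximate $N$ thresholds at once. The closest direct-sum result we know is Wang's bound [14] for deterministic approximate counting in parallel. It concerns a different problem and loses a constant factor in the number of bits.

## III. Designing FSM predictors with minimal memory

*Theorem 1:* For all $N\ge1$, $m\ge2$ and $0<R\le1$,
$$-11\ \le\ \frac{\ln K^*(N,m,R)}{Nd}-\left(1+\frac1{2m}\right)\ln\frac1R\ \le\ 19.$$
The upper bound is achieved by $N$ separate copies of one machine.

The two inequalities are Theorems 3 and 4 below. We begin with a simpler bound, and end with the effects of a clock and of long runs.

### A. A covering bound

For two distributions put
$$g(\vartheta,p)=\max_a\ln\frac{\vartheta(a)}{p(a)}\ge0.$$
Given $\theta$, the *threshold symbol* in state $s$ and context $c$ is the first symbol attaining $g(\theta_c,p(\cdot|s,c))$.

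If $g(\vartheta,p)\le t$, then $e^tp-\vartheta$ is a nonnegative vector of sum $e^t-1$. Hence, for fixed $p$ and for $\vartheta$ uniform on the simplex,
$$\Pr\{g(\vartheta,p)\le t\}\le(e^t-1)^d.\tag{1}$$

*Theorem 2:* For every $R>0$, we have $K^*(N,m,R)\ge(e^R-1)^{-Nd}$.

*Proof:* For each $\theta$, some state satisfies $g(\theta_c,p(\cdot|s,c))\le R$ for all $c$. Otherwise each of the finitely many states offers a pair $(c,x)$ with excess above $R$, and always choosing that pair gives redundancy above $R$. By (1), one state serves at most a fraction $(e^R-1)^{Nd}$ of the references. ■

The 300-state machine of [3] has redundancy about $0.021$ bit and occupies about $8.2$ bits. At that redundancy, Theorem 2 shows that any joint machine needs more than $6$ bits per context.

### B. The direct-sum bound

*Theorem 3:* Every machine with redundancy at most $R$, where $0<R\le1$, satisfies
$$\ln K\ge Nd\left[\left(1+\frac1{2m}\right)\ln\frac1R-11\right].\tag{2}$$

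*Proof:* We may assume $R\le1/16$, since otherwise the right side is negative. Let $\theta_1,\dots,\theta_N$ be independent and uniform on the simplex. We construct a random state $S$ and bound both terms of
$$\ln K\ge H(S)=I(\theta;S)+H(S|\theta).\tag{3}$$
The first term is large because the state must locate the thresholds. The second is large because it must also remember how often each context was recently visited.

Define the *discrepancy* of an input by
$$Y_{c,a}(w)=\#\{i:(c_i,x_i)=(c,a)\}-\theta_c(a)\,\#\{i:c_i=c\},\qquad a\le d.$$
Put $\delta=\sqrt{2R}$. For a sign array $\sigma\in\{\pm1\}^{N\times d}$, set $\sigma_{c,m}=0$ and define a reference $\theta^\sigma$ by $\theta^\sigma_c(a)\propto\theta_c(a)e^{\delta\sigma_{c,a}}$. Hoeffding's lemma gives
$$\ln\sum_a\theta_c(a)e^{\delta\sigma_{c,a}}\le\delta\sum_a\theta_c(a)\sigma_{c,a}+R.$$
Summing along the input,
$$\Delta_{\theta^\sigma}(s,w)\ge\Delta_\theta(s,w)+\delta\langle\sigma,Y(w)\rangle-R|w|.\tag{4}$$

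We will choose $\sigma$ after the input, to exploit whatever the state has forgotten about $Y$. The next lemma does this while keeping $\sigma$ independent of the state. It is a one-bit version of the Knothe–Rosenblatt coupling, familiar from transportation inequalities [13].

*Lemma 1:* Let $Z\in\mathbb Z^M$ be a bounded random vector and let $W$ be any random variable. Using additional randomness, one can construct $\sigma$, uniform on $\{\pm1\}^M$ and independent of $W$, such that $E\langle\sigma,Z\rangle\ge0$ and
$$H(Z|W)\le M\left[1+\ln\left(1+\frac{2E\langle\sigma,Z\rangle}{M}\right)\right].$$

*Proof:* Let $\mu_i$ be the least integer median of $Z_i$ given $(W,Z_1,\dots,Z_{i-1})$. Put $\sigma_i=\operatorname{sign}(Z_i-\mu_i)$. Break a tie with a fresh coin, biased so that $\sigma_i$ is fair under this conditioning. It remains fair when the earlier signs are also given. Thus $\sigma$ is uniform and independent of $W$. Also $E\sigma_i\mu_i=0$, so
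$$E\sigma_iZ_i=E|Z_i-\mu_i|=:\tau_i.$$
For $\tau>0$ we have $\sum_{z\in\mathbb Z}e^{-|z|/\tau}\le1+2\tau$. Comparison with the law proportional to $e^{-|z|/\tau_i}$ therefore gives
$$H(Z_i|W,Z_1,\dots,Z_{i-1})\le H(Z_i-\mu_i)\le1+\ln(1+2\tau_i).$$
This also holds when $\tau_i=0$. Sum over $i$ and use concavity. ■

*Lemma 2:* There are states $s_\theta$ with the following property. Let $w$ be a random input of length at most $T$, with any dependence on $\theta$, and let it lead from $s_\theta$ to $S$. Then:

(a) $E\Delta_\theta(s_\theta,w)\le4RT$.

(b) Put $\rho=T\sqrt R/(4Nm)$, and let $Z$ be $Y(w)/\rho$ with each entry rounded to a nearest integer. If $E\Delta_\theta(s_\theta,w)\ge0$, then $H(Z|\theta,S)\le5Nd$.

*Proof:* For a reference with positive entries, no circle has excess greater than $R$ times its length, since the circle could be repeated forever. We may therefore define the usual path potential (cf. [5]),
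$$U_\theta(s)=\max\{\Delta_\theta(s_0,v)-R|v|:\ v\text{ leads from }s_0\text{ to }s\}.$$
The maximum is attained on one of finitely many paths without repeated states, so it is an integrable function of $\theta$. Appending $w$ to a maximizing path and using (4), we get, for every $\sigma$,
$$U_{\theta^\sigma}(S)\ge U_{\theta^\sigma}(s_\theta)+\Delta_\theta(s_\theta,w)+\delta\langle\sigma,Y(w)\rangle-2RT.$$

Choose $s_\theta$ to be the first state maximizing the average of $U_{\theta^\sigma}(s)$ over all $\sigma$. Let $\sigma$ be uniform and independent of $(\theta,S)$; it may still depend on $w$. Then $EU_{\theta^\sigma}(S)\le EU_{\theta^\sigma}(s_\theta)$, and consequently
$$E\Delta_\theta(s_\theta,w)+\delta E\langle\sigma,Y(w)\rangle\le4RT.\tag{5}$$
The spare factor of two will be used in Section III-D.

Taking $\sigma$ independent of everything proves (a). For (b), take $\sigma$ from Lemma 1 with $W=(\theta,S)$. By (5) and $m\le2d$,
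$$E\langle\sigma,Z\rangle\le\frac{4RT}{\delta\rho}+\frac{Nd}2=8\sqrt2\,Nm+\frac{Nd}2\le24Nd.$$
Since $1+\ln49<5$, the claim follows. ■

We return to the theorem. Put $B=\lfloor R^{-d/(2m)}\rfloor$ and $T=2NB$. Let $r_1,\dots,r_N$ be uniform on $\{0,\dots,B-1\}$, independent of each other and of $\theta$. Starting from $s_\theta$, present the contexts as follows, always with the threshold symbol:

1. For $c=1,\dots,N$, present context $c$ exactly $r_c$ times.
2. Make $B$ *sweeps*, each presenting $1,\dots,N$ once in this order.

The length is less than $T$, and every step has nonnegative excess. By Lemma 2(a), there is a fixed $j<B$ such that sweep $j+1$ has expected excess at most $8RN$. Let $w$ be the input before that sweep and let $S$ be the state it reaches.

*The first term of (3).* Let $P_c$ be the distribution assigned to context $c$ in sweep $j+1$. It is a function of $(S,\theta_1,\dots,\theta_{c-1})$. The chain rule and the independence of the $\theta_c$ give
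$$I(\theta;S)\ge\sum_cI(\theta_c;P_c).$$
By the Donsker–Varadhan inequality, for every $\lambda>0$,
$$I(\theta_c;P_c)\ge-\lambda Eg(\theta_c,P_c)-\ln\sup_pEe^{-\lambda g(\theta_c,p)}.\tag{6}$$
Take $\lambda=d/(8R)\ge2d$. Using (1) and $e^t-1\le te^t$,
$$Ee^{-\lambda g(\theta_c,p)}\le\int_0^\infty\lambda e^{-\lambda t}(te^t)^d\,dt=\frac{\lambda\,d!}{(\lambda-d)^{d+1}}\le(32R)^d.$$
Since $\sum_cEg(\theta_c,P_c)\le8RN$, we obtain
$$I(\theta;S)\ge Nd\left(\ln\frac1{32R}-1\right).\tag{7}$$

*The second term of (3).* Take $Z$ from Lemma 2(b). Here $\rho=B\sqrt R/(2m)$, so $d\rho<1/2$. Modulo one, $Y_{c,a}(w)$ equals $-(r_c+j)\theta_c(a)$. Two values of $r_c$ that are compatible with the same $\theta_c$ and the same row $Z_c$ therefore differ by an integer $q$ with
$$\|q\theta_c(a)\|\le\rho\quad\text{for all }a\le d.\tag{8}$$
Let $A(\theta_c)$ count the integers $1\le q<B$ satisfying (8). Then
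$$H(r_c|\theta_c,Z_c)\le\ln\bigl(1+EA(\theta_c)\bigr).\tag{9}$$

Condition (8) places the first $d$ coordinates of $\theta_c$ in a cube of side $2\rho/q$ centered at $z/q$, where $z$ is a nonnegative integer vector with $|z|\le q$. Its probability is at most
$$d!\binom{q+d}{d}\left(\frac{2\rho}q\right)^d=(2\rho)^d\prod_{i=1}^d\left(1+\frac iq\right)\le(2m\rho)^d.$$
Thus $EA(\theta_c)\le B^mR^{d/2}\le1$. By (9), $H(Z|\theta)\ge I(r;Z|\theta)\ge N\ln(B/2)$. Lemma 2(b) and $B\ge\frac12R^{-d/(2m)}$ now give
$$H(S|\theta)\ge H(Z|\theta)-H(Z|\theta,S)\ge\frac{Nd}{2m}\ln\frac1R-N\ln4-5Nd.\tag{10}$$
Adding (7) and (10) proves (2), because $\ln32+1+\ln4+5<11$. ■

### C. The reduced counter

We now design a machine for one context. It holds a vector $k$ of counts and uses the Laplace assignment $p(a|k)=(k_a+1)/(|k|+m)$. Define
$$Q(k)=\frac{\prod_a\Gamma(k_a+1)}{\Gamma(|k|+m)},$$
so that $p(a|k)=Q(k+e_a)/Q(k)$, where $e_a$ is a unit vector. We allow real counts for later use.

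*Definition 1:* A nonzero vector $u$ with $0\le u\le k$ is *removable* from $k$ if
$$\ln\frac{Q(k-u)}{Q(k)}-\sum_au_a\ln\frac{|u|}{u_a}\le R|u|.\tag{11}$$
Terms with $u_a=0$ are zero. For integer $u$, this says that a circle which counts up from $k-u$ to $k$ and then jumps back has redundancy at most $R$.

*Definition 2:* The *reduced counter with floor* $F$ starts from a nonnegative integer vector of sum $F$. On symbol $a$ it adds $e_a$. It then subtracts removable integer vectors, chosen by any fixed rule, for as long as this can be done while keeping the sum at least $F$.

Different regions of the count space use different empirical distributions $u/|u|$. The same rule applies across their boundaries, so the seams need no separate design.

*Theorem 4:* For every $m\ge2$ and $0<R\le1$, some reduced counter has redundancy at most $R$ and
$$\ln K\le d\left[\left(1+\frac1{2m}\right)\ln\frac1R+19\right].$$
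Using one copy for each of $N$ contexts also gives redundancy at most $R$.

*Proof:* We first bound the redundancy, then find removable vectors, and finally count the states.

*Lemma 3:* Suppose each context holds a count vector from a finite set, uses the Laplace assignment and adds $e_a$ on symbol $a$. If the only other changes are subtractions of removable vectors, the redundancy is at most $R$.

*Proof:* For context $c$ and a positive reference, put
$$\Phi_c(k)=\sum_ak_a\ln\theta_c(a)-\ln Q(k).$$
Counting a symbol changes $\Phi_c$ by exactly the excess of that step. Removing $u$ lowers it by at most $R|u|$, by (11) and Gibbs' inequality. On an input of length $n$, the removed vectors have total size at most $n+O(1)$. The excess is therefore at most $Rn+O(1)$ plus the net change in $\sum_c\Phi_c$.

Mixing any reference with the uniform one, with weight $1/n$ on the latter, increases its codelength by $O(1)$. For the mixed reference, $|\Phi_c|=O(\ln n)$. Hence $R_n\le R+O(\ln n/n)$. ■

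*Lemma 4:* Suppose each entry of $k$ is zero or at least one, $|k|\ge22m/R$, and $0<t\le1/6$. If $u\ge0$ satisfies
$$|u_a-tk_a|\le2t\sqrt{k_a}\quad\text{for all }a,\tag{12}$$
then $u$ is removable from $k$, and $|u|\le\frac32t|k|$.

*Proof:* By (12), $u_a\le3tk_a\le k_a/2$. By Cauchy–Schwarz,
$$\bigl||u|-t|k|\bigr|\le2t\sqrt{m|k|}\le t|k|/2.$$

For $s\in[0,1]$ put $v=k-su$, $V=|v|+m$ and $t'=t/(1-st)$. The function $\psi=\Gamma'/\Gamma$ satisfies $\psi(x)\le\ln x\le\psi(x+1)$. Differentiating $\ln Q(k-su)$ shows that the left side of (11) is at most the integral over $s\in[0,1]$ of
$$\sum_{a:k_a>0}u_a\ln\frac{u_a}{t'v_a}-|u|\ln\frac{|u|}{t'V}.$$
Use the inequalities $x-y\le x\ln(x/y)\le x-y+(x-y)^2/y$. The integrand is at most
$$t'm+\sum_{a:k_a>0}\frac{(u_a-t'v_a)^2}{t'v_a}.$$
Now $u_a-t'v_a=(u_a-tk_a)/(1-st)$ and $v_a\ge k_a/2$, so each term of the sum is at most $8t'$. Finally,
$$9mt'\le11mt\le Rt|k|/2\le R|u|.\qquad■$$

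It remains to count the states. Let $L(k)$ be the least size $|u|$ of an integer vector removable from $k$. Every state satisfies $F\le|k|<F+L(k)$. Put $\nu=\lceil22/R\rceil$, and consider the integer floors $m\nu\le F<2m\nu$.

Rounding $k/8$ to nearest integers satisfies (12) with $t=1/8$, since $\min(k_a/8,1/2)\le\sqrt{k_a}/4$. Hence
$$L(k)\le3|k|/16\quad\text{whenever }|k|\ge m\nu.\tag{13}$$
All states therefore have $|k|\le3m\nu$, and Lemma 3 applies. A given $k$ is a state for at most $L(k)$ floors. For some floor, then,
$$K\le\frac1{m\nu}\sum_{m\nu\le|k|\le3m\nu}L(k).\tag{14}$$

This is an average of smallest denominators, a subject studied in [1], [7]. We need an estimate that is uniform in the dimension and valid near the boundary, and derive it from the pigeonhole principle.

At the cost of a factor $m$, assume $k_m$ is the largest entry. Fix its value, which lies in $[\nu,3m\nu]$, and put
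$$\mu=\frac{k_m}{\lceil k_m/\nu\rceil}\in(\nu/2,\nu].$$
Call a positive integer $q$ *$\lambda$-close* if
$$\|qk_a/\mu\|\le\lambda\sqrt{k_a}/\mu\quad\text{for all }a\le d.$$

If $q$ is $2q$-close, then $L(k)\le9mq$. For $q\le\mu/6$ this follows from Lemma 4 with $t=q/\mu$, since $tk_m$ is an integer. For larger $q$ it follows from (13).

Put $b_\lambda(0)=1$ and $b_\lambda(j)=\lceil\mu/(\lambda\sqrt j)\rceil$ for $j\ge1$. Divide coordinate $a$ of the torus into $b_\lambda(k_a)$ equal intervals. By the pigeonhole principle, the least $\lambda$-close integer satisfies
$$q_\lambda\le D_\lambda:=\prod_{a\le d}b_\lambda(k_a).$$

Let $\lambda_0$ be the largest power of two not exceeding $\nu^{d/(2m)}$. Among $\lambda=1,2,4,\dots,\lambda_0$, take the largest with $q_\lambda\ge\lambda/2$; the value $\lambda=1$ qualifies. Then $q_\lambda$ is $2q_\lambda$-close, and either $\lambda=\lambda_0$ or $q_{2\lambda}<\lambda$. Therefore
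$$\frac{L(k)}{9m}\le D_{\lambda_0}+\sum_{\lambda<\lambda_0}\ \sum_{1\le q<\lambda}D_\lambda\,\mathbf 1\{q\text{ is }2\lambda\text{-close}\}.\tag{15}$$
Here $\lambda$ runs over powers of two, so the double sum has fewer than $\lambda_0$ terms.

Multiply the right side by $e^{3m}\prod_{a\le d}e^{-k_a/\nu}$, which is at least one on the range of (14). Then sum over all $k_1,\dots,k_d\ge0$. Each term factors over the coordinates. For the first term, each factor is
$$\sum_{j\ge0}b_{\lambda_0}(j)e^{-j/\nu}\le2\nu+\frac\nu{\lambda_0}\sqrt{\pi\nu}\le\frac{4\nu^{3/2}}{\lambda_0}.$$
For a term $(\lambda,q)$, each factor is at most
$$2\nu+\frac\nu\lambda\sum_{j\ge1}j^{-1/2}e^{-j/\nu}\,\mathbf 1\{\|qj/\mu\|\le2\lambda\sqrt j/\mu\}.\tag{16}$$

Group the contributing $j$ by the nearest integer $i$ to $qj/\mu$. Within a group,
$$\bigl|\sqrt j-\sqrt{i\mu/q}\bigr|\le2\lambda/q,$$
so the sum of $j^{-1/2}$ is at most $1+8\lambda/q\le9\lambda/q$. The weight $e^{-j/\nu}$ is at most one for $i=0$, and at most $e^{-(i-1/2)/(2q)}$ for $i\ge1$. These bounds sum to at most $1+2q\le3q$. Thus (16) is at most $29\nu$.

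By the choice of $\lambda_0$,
$$(4\nu^{3/2}/\lambda_0)^d+\lambda_0(29\nu)^d\le37^d\nu^{d+d/(2m)}.$$
There are at most $3m\nu$ values of $k_m$, so (14) and (15) give
$$K\le27m^2e^{3m}37^d\nu^{d+d/(2m)}.$$
Use $m^2\le4^d$, $m\le2d$ and $\nu\le23/R$. The theorem follows because $\ln27+\ln4+6+\ln37+\frac54\ln23<19$. ■

This completes the proof of Theorem 1.

*Corollary 1:* For all $N\ge1$, $m\ge2$ and $0<R\le1$,
$$e^{-30Nd}\,K^*(1,m,R)^N\le K^*(N,m,R)\le K^*(1,m,R)^N.$$

*Proof:* The upper bound is replication. For the lower bound, apply Theorem 1 with $N$ contexts and with one. ■

*Corollary 2:* For one binary context, the optimal redundancy of a deterministic $K$-state predictor is $\Theta(K^{-4/5})$.

*Proof:* Theorem 1 gives $K^*(1,2,R)=\Theta(R^{-5/4})$. ■

### D. A shared clock

A clock is useful if the order of the contexts is fixed. Let $m=2$, let the contexts arrive cyclically, and put $b=\lceil7/R\rceil$. Start every context with sum $6b$. When its sum reaches $7b$, subtract $k/7$ rounded to nearest integers. This vector has sum $b$ and satisfies (12) with $t=1/7$, so the redundancy is at most $R$.

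The time modulo $Nb$ now determines all the sums, and only one count per context need be stored. Hence $K\le Nb(7b+1)^N$, that is,
$$\ln K\le(N+1)\ln(1/R)+O(N).$$

For arbitrary contexts, even a free clock cannot reproduce this saving. A *time-varying* machine has functions $p_t,\gamma_t$ that may depend on the time $t$ and on the horizon $n$. This includes machines that consult a fixed pseudorandom sequence.

*Theorem 5:* Let $0<R\le1$. If a deterministic time-varying machine with $K$ states has $R_n\le R$ for even one horizon $n\ge1$, then
$$\ln K\ge Nd\left[\left(1+\frac1{2m}\right)\ln\frac1R-11\right]-\ln\left(2NR^{-d/(2m)}\right).$$

*Proof:* Assume $R\le1/16$, and take $\theta$, $B$ and $T=2NB$ as in Theorem 3.

We first check that $n\ge T$. Present $\min(n,N)$ different contexts, each with its least likely symbol, and then repeat the first pair. The best reference has zero loss, so $nR\ge\min(n,N)\ln2$. It follows that $n\ge N\ln2/R\ge T$.

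For a state $s$ reachable at time $t$, let $U_\theta(t,s)$ be the largest excess of an input of length $t$ leading to it. Put
$$V_t(\theta)=Rt+\max_s\,2^{-Nd}\sum_\sigma U_{\theta^\sigma}(t,s).$$
Appending a threshold symbol and averaging (4) over $\sigma$ shows that $V_{t+1}\ge V_t$. Also $V_0=0$ and $V_n\le2Rn$. Hence some fixed $t\le n-T$ satisfies
$$E(V_{t+T}-V_t)\le\frac{2Rn}{\lfloor n/T\rfloor}\le4RT.$$

Let $s_\theta$ attain the maximum at this time $t$. Read $w$ from $(t,s_\theta)$, and let $S$ be the pair consisting of the final time and the final state. By (4),
$$U_{\theta^\sigma}(S)+R(t+|w|)\ge U_{\theta^\sigma}(t,s_\theta)+Rt+\Delta_\theta(s_\theta,w)+\delta\langle\sigma,Y(w)\rangle.$$
If $|w|\le T$ and $\sigma$ is uniform and independent of $(\theta,S)$, the left side has expectation at most $EV_{t+T}$. The first two terms on the right have total expectation $EV_t$. This proves (5).

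The rest of the proof of Theorem 3 applies unchanged and bounds $H(S)$ from below by the right side of (2). The input used there is shorter than $T$, so $H(S)\le\ln K+\ln T$. ■

### E. Long runs

A *run* is an input with a constant context. For an integer $\Lambda\ge1$, call an input *$\Lambda$-local* if it is a concatenation of runs, each of length at least $\Lambda$. Let $K^*_\Lambda(N,R)$ be the least number of states of a binary FSM predictor whose redundancy over $\Lambda$-local inputs is at most $R$.

On such inputs a machine can hold the active context precisely in a cache and store the others coarsely. The next theorem shows that this saves only $O(1)$ bits per context until $\Lambda$ reaches $R^{-1/4}$. Beyond that point, for large $N$, the saving is $\log_2(\Lambda R^{1/4})\pm O(1)$ bits per context.

*Theorem 6:* There is an absolute constant $C$ with the following property. Let $N\ge1$, $0<R\le1$ and $1\le\Lambda\le1/R$, and put $B=\max\{\Lambda,\lceil R^{-1/4}\rceil\}$. Then
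$$N\left(\ln\frac1{BR^{3/2}}-C\right)\le\ln K^*_\Lambda(N,R)\le N\left(\ln\frac1{BR^{3/2}}+C\right)+2\ln\Lambda.$$

*Proof:* We begin with the lower bound, which needs a version of (1) for whole runs. Identify a binary distribution with the probability $\vartheta$ of symbol 1, and let $P_\vartheta$ be its product law on words of length $\Lambda$.

*Lemma 5:* For every distribution $P$ on these words and every $t\ge0$, the set $\Theta=\{\vartheta:g(P_\vartheta,P)\le t\}$ has Lebesgue measure at most $3(e^t-1)/\sqrt\Lambda$.

*Proof:* Suppose the closed set $\Theta$ is nonempty, and let $\vartheta_0$ be its minimum. For each word $x$, the function $P_\vartheta(x)$ is unimodal in $\vartheta$. Therefore
$$e^tP(x)\ge\max_{\vartheta\in\Theta}P_\vartheta(x)\ge P_{\vartheta_0}(x)+\int_\Theta\bigl(\partial_\vartheta P_\vartheta(x)\bigr)^+d\vartheta.$$
Summing over $x$ gives
$$e^t-1\ge\int_\Theta\frac{E|X|}{2\vartheta(1-\vartheta)}\,d\vartheta,$$
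where $X$ is a centered binomial variable with variance $v=\Lambda\vartheta(1-\vartheta)$. Since $EX^4\le v+3v^2$, Hölder's inequality yields $E|X|\ge v/\sqrt{1+3v}\ge v/\sqrt{2\Lambda}$. The integrand is thus at least $\sqrt\Lambda/3$. ■

Lemma 2 holds for $\Lambda$-local inputs. Indeed, these inputs are the walks in the finite graph whose edges are the runs of lengths $\Lambda,\dots,2\Lambda-1$, and the potential can be defined on that graph.

Take $\theta$ and $r$ as before, with the present value of $B$. Starting from $s_\theta$, give each context $c$ a run of $\Lambda+r_c$ threshold symbols. Then make $\lceil B/\Lambda\rceil$ rounds, each with two parts:

1. For $c=1,\dots,N$, give context $c$ a run of $\Lambda$ symbols drawn independently from $\theta_c$.
2. For $c=1,\dots,N$, give context $c$ the first word of length $\Lambda$ that maximizes the excess from the current state.

The length is at most $T=6NB$, and every run has nonnegative expected excess. By Lemma 2(a), the second part of some fixed round has expected excess at most $24RN\Lambda$. Let $w$ be the input before that part, and let $S$ be the state it reaches.

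In that part, the law $P_c$ which the machine assigns to the run of context $c$ is a function of $(S,\theta_1,\dots,\theta_{c-1})$. The excess of the run is $g(P_{\theta_c},P_c)$. Apply (6) to this quantity with $\lambda=1+1/(R\Lambda)\le2/(R\Lambda)$. By Lemma 5, the exponential moment is at most
$$\frac3{\sqrt\Lambda}\int_0^\infty\lambda e^{-\lambda t}(e^t-1)\,dt=3R\sqrt\Lambda.$$
Consequently
$$I(\theta;S)\ge N\left(\ln\frac1{3R\sqrt\Lambda}-48\right).\tag{17}$$

Now take $Z$ from Lemma 2(b), so that $\rho=\frac34B\sqrt R$ and $B\rho\ge\frac34$. In the binary case, (8) has probability at most $2\rho$. Hence (9) gives
$$I(r;Z|\theta)\ge N\max\left\{0,\ln\frac1{4\rho}\right\}.$$

Next condition on $\theta$, on $r$, and on the input before the chosen round. The $Z_c$ are then independent, and each value of $Z_c$ corresponds to at most $1+\rho$ values of a binomial count. Each such value has probability $O\bigl((\Lambda\theta_c(1-\theta_c))^{-1/2}\bigr)$, and $E\ln[\theta_c(1-\theta_c)]=-2$. Therefore
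$$H(Z|r,\theta)\ge N\left(\ln\frac{\sqrt\Lambda}{1+\rho}-O(1)\right).$$
Adding the last two bounds gives $H(Z|\theta)\ge N(\ln(\sqrt\Lambda/\rho)-O(1))$. By Lemma 2(b), the same estimate holds for $H(S|\theta)$. Together with (3) and (17), this proves the lower bound.

For the upper bound, Theorem 1 suffices unless $B=\Lambda$. In that case put $F=\lceil44/R\rceil$ and $\eta=\Lambda/(4F)$. For $\ell\in\{F,F+\Lambda\}$, let the grid $G_\ell$ consist of the vectors $(y,\ell-y)$ and $(\ell-y,y)$ with
$$y=(1+i\eta)^2\le\ell/2,\qquad i=0,1,2,\dots.$$
Each grid has $O(R^{-3/2}/\Lambda)$ points.

Suppose $1\le k_1\le k_2$ and $\ell+\Lambda\le|k|\le F+2\Lambda$. We show that one removal takes $k$ into $G_\ell$; the case $k_2\le k_1$ is symmetric. Put $t=1-\ell/|k|$, so that $2\eta\le t\le1/6$, and put $z=(1-t)k_1$.

If $z\ge1$, let $y$ be the largest grid value not exceeding $z$. Then $z-y\le2\eta\sqrt z$. If $z<1$, let $y=1$. Then $y-z\le t$. In both cases the vector $u=k-(y,\ell-y)$ satisfies
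$$|u_a-tk_a|=|z-y|\le t\sqrt{k_a}\le tk_a,\qquad a=1,2.$$
Thus $u\ge0$, and $u$ is removable by Lemma 4.

The machine stores a point of $G_F$ for each idle context. The active context counts its symbols, and is reduced into $G_{F+\Lambda}$ whenever its sum reaches $F+2\Lambda$. When a different context appears, the sum of the old one lies in $[F+\Lambda,F+2\Lambda)$, and it is reduced into $G_F$. By Lemma 3, the redundancy on $\Lambda$-local inputs is at most $R$.

A state consists of $N$ grid points, the index of the active context, and two integer increments smaller than $2\Lambda$. Counting these gives the upper bound. ■

## IV. Further research

The constants in Theorem 1 are far from tight, and at redundancies of practical size Theorem 2 is the stronger lower bound. We have not shown that replication is exactly optimal. The limit of $N^{-1}\ln K^*(N,2,R)$ exists by subadditivity, and it remains to find the bounded amount by which it differs from $\ln K^*(1,2,R)$. The exact optimum for each number of states, asked for in [3], is also not determined here.

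Our lower bounds use the freedom to choose the contexts. They do not apply as they stand when the contexts are a fixed function of the past symbols. Sections III-D and III-E show that restrictions on the contexts can change the leading coefficient, and a formula for general restrictions would be useful.

Finally, Theorem 5 holds at every horizon, whereas our upper bounds concern the long run. The memory per context needed to approach the minimax redundancy at a given finite horizon is left open.
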